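\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\wcapacity}{\textsf{WCapacity}}
\newcommand{\scheduling}{\textsf{Scheduling}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{The Price of Oblivious Power in Fading Metrics: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halld\'orsson and Tonoyan showed that link scheduling and weighted capacity in the SINR model can be
approximated within a factor $O(\log\log\Delta)$ using oblivious power, against an optimum with
unrestricted power control. Here $\Delta$ is the largest ratio of two link lengths, the doubling
dimension $m$ of the space is below the path-loss exponent $\alpha$, and powers are high enough to
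overcome the noise by a constant factor. We give a short, self-contained proof, which covers power
proportional to $(\text{length})^{\tau\alpha}$ for every fixed $\tau\in(m/\alpha,1)$. It has two
lemmas. One bounds the optimum by examining the weakest link of a crowded group. The other bounds the
interference in the output by a single double integral. The second conflict graph, the signal
strengthening and the structure theory of conflict graphs found in earlier proofs are not needed.
\end{abstract}

\section{Introduction}

Wireless links that share a time slot disturb one another. In the SINR model these disturbances add
up, and a link succeeds when its own signal is sufficiently stronger than their sum plus the noise.
Senders can help by adjusting their power, but the best adjustment depends on the whole network. An
\emph{oblivious} power scheme lets each sender decide from the length of its own link. This note
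concerns how much is lost by that restriction.

\mypara{Problem formulations}
The input is a set $L$ of $n$ links in a metric space. Call a subset \emph{feasible} if some choice
of powers lets all of its links succeed together. {\scheduling} asks for a partition of $L$ into as
few feasible sets as possible. {\wcapacity} asks, given positive link weights, for a heaviest
feasible set. The algorithms must use oblivious power, while the optimum may use any powers.

\mypara{Related Work}
Let $\Delta$ be the largest ratio of two link lengths. Oblivious power can lose a factor
$\Omega(\log\log\Delta)$, even on a line~\cite{FKRV,H12}. For unweighted capacity, Halld\'orsson,
Holzer, Mitra and Wattenhofer~\cite{HHMW} matched this bound, and Kesselheim~\cite{K11} obtained a
constant factor with non-oblivious power.

Halld\'orsson and Tonoyan~\cite[Thm.~9]{price} matched the bound for {\scheduling} and {\wcapacity},
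in fading metrics and without weak links (both terms are defined in Sec.~\ref{sec:model}). They place
feasibility between two conflict graphs. From~\cite{HT15} they import the theorems that feasible sets
are independent in the sparser graph, that the two chromatic numbers are within a factor
$O(\log\log\Delta)$, and that the denser graph is constant-simplicial and so admits constant-factor
algorithms. They then show that independent sets of the denser graph are feasible. This takes three
lemmas, which cut the links into length classes and each class into annuli.

Later treatments~\cite{AHT,sketches} extend the theorem to link-dependent thresholds and keep this
plan. In~\cite{AHT}, for instance, a feasible set is split into well-separated sets by signal
strengthening, and these are split again into independent sets. A separate theorem bounds the
inductive independence of the graph, and feasibility is again proved by length classes.

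\mypara{Our Results}
We reprove the theorem of~\cite{price} under the same assumptions, for every power exponent
$\tau\in(m/\alpha,1)$, where $m$ is the doubling dimension and $\alpha$ the path-loss exponent
(Thm.~\ref{T:main}). We keep the denser graph of~\cite{HT15,price} and the standard first-fit and
local-ratio algorithms~\cite{AADK,YB}. The analysis is simpler in three ways.
\begin{enumerate}
\item We bound the number of longer neighbors that a link has in a feasible set directly from the
SINR condition (Lemma~\ref{L:few}). The neighbors fall into $O(\log\log\Delta)$ groups, and the
weakest link of a group is disturbed by a constant amount by every other member. This needs no
pairwise separation, signal strengthening or packing bound, and it removes the sparser graph.
\item We compare both algorithms with the SINR optimum itself. Feasible sets are never split into
independent sets, and no theorem on the simplicial structure of the graph is needed.
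\item We write the total interference on a link exactly as an integral of one counting function
(Lemma~\ref{L:integral}). One packing bound for this function replaces the length classes, the
annuli and the summation by parts.
\end{enumerate}

These steps have antecedents. The doubly exponential progression of lengths behind
Lemma~\ref{L:few} is due to Halld\'orsson~\cite{H12}. Close relatives of its statement are
\cite[Thm.~3 and Lemma~11]{HHMW} and \cite[Prop.~2]{K11}, whose proofs pass through
pairwise separated sets; both papers also compare a greedy algorithm directly with the optimum.
Choosing a weakest link and the layer-cake formula are elementary devices for which we claim no
priority. Ball counts are used to bound interference in, e.g.,~\cite{FB}.

\mypara{Roadmap}
Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:proof} contains the whole proof and relies on no
cited result. Sec.~\ref{sec:limits} comments on the range of the parameters.

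\section{Model and Definitions}\label{sec:model}

\mypara{Links}
Link $i$ has a sender $s_i$ and a receiver $r_i$ in a space with metric $d$, and length
$l_i=d(s_i,r_i)>0$. We number the links so that $l_1\le\dots\le l_n$; thus $\Delta=l_n/l_1$. Put
$d_{ji}=d(s_j,r_i)$, and let $d(i,j)$ be the least distance from an endpoint of $i$ to an endpoint
of $j$. The weight of $i$ is $\omega(i)$, and $\omega(S)=\sum_{i\in S}\omega(i)$. For bounded
$\Delta$, we read $O(\log\log\Delta)$ as $O(1)$.

\mypara{Feasibility and Affectance}
Fix a path-loss exponent $\alpha>0$, a threshold $\beta>0$ and a noise level $N\ge0$. Given powers
$P(i)>0$, a set $S$ is \emph{$P$-feasible} if
$P(i)/l_i^\alpha\ge\beta\bigl(N+\sum_{j\in S\setminus\{i\}}P(j)/d_{ji}^\alpha\bigr)$ for all $i\in S$.
It is \emph{feasible} if it is $P$-feasible for some $P$. In terms of the \emph{affectances}
\[
a_P(j,i)=\frac{P(j)/d_{ji}^\alpha}{P(i)/l_i^\alpha},
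\qquad
a_P(S,i)=\sum_{j\in S\setminus\{i\}}a_P(j,i),
\]
the condition at link $i$ reads
\begin{equation}\label{E:sinr}
a_P(S,i)+\frac{Nl_i^\alpha}{P(i)}\le\frac1\beta .
\end{equation}

\mypara{Power Schemes}
The oblivious scheme $P_\tau$ sets $P_\tau(i)=\kappa l_i^{\tau\alpha}$, with one factor $\kappa$ for
all links. Hence $a_{P_\tau}(j,i)=l_j^{\tau\alpha}l_i^{(1-\tau)\alpha}/d_{ji}^\alpha$. As
in~\cite{price}, we assume that there are \emph{no weak links}: for some constant $c>1$, every link
has $P_\tau(i)\ge c\beta Nl_i^\alpha$. When power is not capped, a large enough $\kappa$ ensures
this. By~\eqref{E:sinr}, a set $S$ is then $P_\tau$-feasible as soon as
\begin{equation}\label{E:enough}
a_{P_\tau}(S,i)\le(1-1/c)/\beta\qquad\text{for all }i\in S.
\end{equation}

\mypara{Fading Metrics}
We assume that the metric is \emph{fading}, i.e., its doubling dimension $m$ is less than $\alpha$.
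By the definition of $m$ used in~\cite{price}, each $\mu>m$ has a constant $C$ with the following
\emph{packing property}: for $0<\rho\le R$, a ball of radius $R$ holds at most $C(R/\rho)^\mu$ points
whose pairwise distances are at least $\rho$. The Euclidean plane has $m=2$.

\section{Approximation with One Conflict Graph}\label{sec:proof}

We define a graph on the links and prove two facts about it. A feasible set contains few longer
neighbors of any link, and an independent set has small affectance under oblivious power. The first
fact gives the approximation ratio, and the second makes the output feasible.

\mypara{The Conflict Graph}
Let $\gamma\ge1$ and $\delta\in(0,1)$. In the graph $\cG=\cG_\gamma^\delta(L)$ of~\cite{HT15,price},
links $i<j$ are adjacent when
\[
d(i,j)\le\gamma\,l_j^{\delta}\,l_i^{1-\delta}.
\]
Let $A_i$ consist of $i$ and its neighbors $j>i$. The graph, the affectances and $\Delta$ do not
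depend on the unit of length, so in proving the two lemmas we may take $l_i=1$.

\mypara{Feasible Sets}
We group the links of $A_i$ so that, within a group, the endpoints near $i$ form a cluster whose
diameter is at most a constant times the shortest length. Whatever the powers are, some link of the
group then suffers from all the others.

\begin{lemma}\label{L:few}
In any metric space, every feasible set $S\subseteq L$ and every link $i\in L$ satisfy
\[
|S\cap A_i|\le K:=2\Bigl(1+\frac{(7\gamma)^\alpha}{\beta}\Bigr)\bigl(1+\log_{1/\delta}\log_2(2\Delta)\bigr).
\]
\end{lemma}

\begin{proof}
Let $S$ be $P$-feasible, so that $a_P(S,k)\le1/\beta$ for all $k\in S$, and take $l_i=1$. Each
$j\in S\cap A_i$ has $1\le l_j\le\Delta$ and an endpoint $p_j$ with
$d(p_j,s_i)\le\gamma l_j^\delta+1$. Group these links by the integer
$\lfloor\log_{1/\delta}\log_2(2l_j)\rfloor$ and by whether $p_j$ is the sender or the receiver of
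$j$. There are at most $2(1+\log_{1/\delta}\log_2(2\Delta))$ groups.

Let $T$ be a group and $\ell\ge1$ its shortest length. Every $j\in T$ has $(2l_j)^\delta<2\ell$, so
$d(p_j,s_i)\le3\gamma\ell$. Thus $d(p_j,p_k)\le6\gamma\ell$ for all $j,k\in T$.
\begin{itemize}
\item If the $p_j$ are senders, choose $k\in T$ with the least power $P(k)$. For $j\in T$ we have
$d_{jk}\le d(s_j,s_k)+l_k\le7\gamma l_k$.
\item If the $p_j$ are receivers, choose $k\in T$ with the least signal $P(k)/l_k^\alpha$. For
$j\in T$ we have $d_{jk}\le l_j+d(r_j,r_k)\le7\gamma l_j$.
\end{itemize}
Either way, $P(j)/d_{jk}^\alpha\ge(7\gamma)^{-\alpha}P(k)/l_k^\alpha$ for all $j\in T$. Hence
$(|T|-1)(7\gamma)^{-\alpha}\le a_P(S,k)\le1/\beta$, that is, $|T|\le1+(7\gamma)^\alpha/\beta$.
\end{proof}

\mypara{Independent Sets}
Under $P_\tau$, the effect of a link on a fixed receiver depends only on its length and its distance.
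So it is enough to know how many links above a given length lie within a given distance.

\begin{lemma}\label{L:integral}
Suppose that $m<\alpha$ and that $\tau,\delta\in(0,1)$ satisfy
\begin{equation}\label{E:range}
1-\delta(1-m/\alpha)<\tau<\delta .
\end{equation}
There is a constant $B$, independent of $\gamma$ and $L$, such that
$a_{P_\tau}(S,i)\le B\gamma^{-\alpha}$ for every independent set $S$ of $\cG_\gamma^\delta(L)$ and
every $i\in S$.
\end{lemma}

\begin{proof}
By~\eqref{E:range} we can fix $\mu\in(m,\alpha)$ with $\eta:=\delta(\alpha-\mu)-(1-\tau)\alpha>0$.
Let $C$ be its packing constant. Take $l_i=1$, and for $x,R>0$ let $F(x,R)$ count the links
$j\in S\setminus\{i\}$ with $l_j\ge x$ and $d_{ji}<\gamma R$. Then
\begin{equation}\label{E:cake}
a_{P_\tau}(S,i)=\sum_{j\in S\setminus\{i\}}\frac{l_j^{\tau\alpha}}{d_{ji}^\alpha}
=\frac{\tau\alpha^2}{\gamma^\alpha}\int_0^\infty\!\!\int_0^\infty
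F(x,R)\,\frac{x^{\tau\alpha-1}}{R^{\alpha+1}}\,dR\,dx ,
\end{equation}
since link $j$ is counted on the rectangle $x\le l_j$, $R>d_{ji}/\gamma$, and integrating over this
rectangle gives its term in the sum.

Define
\[
g(x)=\begin{cases}x^{1-\delta},&x\le1,\\ x^{\delta},&x\ge1,\end{cases}
\qquad\qquad
h(x)=\min\{x,g(x)\}=\begin{cases}x,&x\le1,\\ x^{\delta},&x\ge1.\end{cases}
\]
A link $j$ counted by $F(x,R)$ is not adjacent to $i$, so
$\gamma R>d_{ji}>\gamma g(l_j)\ge\gamma g(x)$. Thus $F(x,R)=0$ unless $R>g(x)$. The counted links are
not adjacent to each other either, so their senders are more than $\gamma x\ge\gamma h(x)$ apart.
These senders lie within $\gamma R$ of $r_i$. For $R>g(x)\ge h(x)$, the packing property therefore
gives $F(x,R)\le C(R/h(x))^\mu$. Substituting in~\eqref{E:cake} and integrating over $R>g(x)$,
\[
a_{P_\tau}(S,i)\le\frac{C\tau\alpha^2}{(\alpha-\mu)\gamma^\alpha}
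\int_0^\infty\frac{x^{\tau\alpha-1}}{h(x)^\mu\,g(x)^{\alpha-\mu}}\,dx .
\]
The integrand is $x^{\eta-1}$ for $x\le1$ and $x^{-(\delta-\tau)\alpha-1}$ for $x\ge1$. So the
integral equals the constant $\frac1\eta+\frac1{(\delta-\tau)\alpha}$.
\end{proof}

\mypara{Combining the Lemmas}
It remains to run the usual two algorithms~\cite{AADK,YB} on $\cG$. We include their analysis, since
we measure them against feasible sets instead of independent sets.

\begin{theorem}\label{T:main}
Consider links in a metric of doubling dimension $m<\alpha$. Fix $\tau\in(m/\alpha,1)$ and assume
that there are no weak links. Then {\scheduling} and {\wcapacity} have polynomial-time algorithms
that use the power scheme $P_\tau$ and come within a factor $O(\log\log\Delta)$ of the optimum with
arbitrary powers. They output, respectively, a vertex coloring and an independent set of
$\cG_\gamma^\delta(L)$, for suitable constants $\gamma$ and $\delta$.
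\end{theorem}

\begin{proof}
At $\delta=1$, condition~\eqref{E:range} reads $m/\alpha<\tau<1$, so it also holds for some
$\delta<1$. Fix this $\delta$ and a constant $\gamma\ge1$ with $B\gamma^{-\alpha}\le(1-1/c)/\beta$.
By Lemma~\ref{L:integral} and~\eqref{E:enough}, every independent set of $\cG$ is $P_\tau$-feasible.
The bound $K$ of Lemma~\ref{L:few} is $O(\log\log\Delta)$.

For {\scheduling}, take $i=n,\dots,1$ and color $i$ with the least positive integer not used on
$A_i\setminus\{i\}$. This is a proper coloring of $\cG$ with at most $\max_i|A_i|$ colors. If $L$ can
be partitioned into $t$ feasible sets, then $|A_i|\le Kt$ for all $i$ by Lemma~\ref{L:few}.

For {\wcapacity}, take $j=1,\dots,n$ and set
$y_j=\max\bigl\{0,\ \omega(j)-\sum_{i<j:\,j\in A_i}y_i\bigr\}$. Then
\[
\omega(j)\le\sum_{i:\,j\in A_i}y_i,\qquad\text{with equality if }y_j>0 .
\]
Starting from $I=\emptyset$, take $i=n,\dots,1$ and add $i$ to $I$ if $y_i>0$ and
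$I\cap A_i=\emptyset$. The final set $I$ is independent, and it meets $A_i$ whenever $y_i>0$. By
Lemma~\ref{L:few}, every feasible set $S$ has
\[
\omega(S)\le\sum_i y_i\,|S\cap A_i|\le K\sum_i y_i\le K\sum_i y_i\,|I\cap A_i|=K\,\omega(I).
\]
Both algorithms use $O(n^2)$ adjacency tests and arithmetic operations.
\end{proof}

Since independent sets are feasible, the two outputs are also $K$-approximate for vertex coloring and
for maximum weight independent set in $\cG$.

\section{A Note on the Parameters}\label{sec:limits}

The interval $(m/\alpha,1)$ in Thm.~\ref{T:main} is the full range of exponents announced
in~\cite{price}. That paper also shows that the bound fails in the plane for $\tau<2/\alpha$, and
that it fails in general metrics.

For a fixed $\delta$, Lemma~3 of~\cite{price} is stated for $\tau<1-(1-\delta)(\alpha-m+1)/\alpha$.
When $m>1$, this allows some $\tau>\delta$, which~\eqref{E:range} excludes. Such values must be
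excluded. On a line in Euclidean space, put $s_1=-1$, $r_1=0$, $s_2=2\gamma x^\delta$ and
$r_2=s_2+x$, with $x\ge1$. The two links are not adjacent, yet
$a_{P_\tau}(2,1)=(2\gamma)^{-\alpha}x^{(\tau-\delta)\alpha}$ is unbounded if $\tau>\delta$. The main
theorem of~\cite{price} is unaffected, because $\delta$ may be chosen after $\tau$.

\end{document}
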